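# Two thresholds for the gap inequalities for the max-cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the max-cut relaxation on $n$ vertices given by all gap inequalities with gap at most $k$. We show that (i) for $n\ge4$ and $k\ge2\sqrt n$, it implies all psd and rounded psd inequalities; (ii) for some $\alpha>0$ and all large $n$, it does not imply the psd inequalities when $k\le\alpha\sqrt n$; (iii) for polynomially bounded $k\ge2\sqrt n$, the largest factor by which all gaps can be scaled so that every gap inequality becomes implied is $k/(k+\Theta(n))$. No complexity assumption is used.

*Keywords:* Max-cut problem; Cutting planes; Gap inequalities; Semidefinite relaxation

## 1. Introduction

In the *max-cut* problem, one splits the vertices of a weighted graph into two parts so as to maximize the weight of the edges between them. Many of the cutting planes known for this problem belong to, or are dominated by, the *gap* inequalities of Laurent and Poljak [11]. Each of these has an integer parameter, its gap. The best-known members of the family have gap 0 or 1.

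Galli, Kaparis and Letchford [8] proved that, unless $\mathcal{NP}=\mathrm{Co}\,\mathcal{NP}$, the gap-1 inequalities do not imply the rest of the family. Their argument does not say how much is lost by restricting the gap, or how large a gap must be allowed to recover it. We answer these questions unconditionally and up to constant factors, for polynomially bounded gaps.

There turn out to be two thresholds. Gaps of order $\sqrt n$ are necessary and sufficient to imply the standard semidefinite relaxation. In particular, for large $n$, the gap-1 inequalities do not even imply positive semidefiniteness. Gaps of order $n$ are necessary and sufficient to recover any fixed proportion, strictly between 0 and 1, of the amount by which each gap inequality improves on its semidefinite counterpart. Between the two thresholds, the proportion recovered with gaps up to $k$ is $\Theta(k^2/n^2)$ in the worst case.

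A class of inequalities is said to *imply* an inequality if every point satisfying the class satisfies that inequality. The Euclidean norm is written $\|\cdot\|$, and logarithms are to base 2.

Section 2 fixes notation and recalls earlier work. Section 3 shows what inequalities with small gaps imply. Section 4 constructs examples showing that these results are best possible up to constants, and ends with some open questions.

## 2. Literature review

The *cut polytope* $\mathrm{CUT}_n$ is the convex hull of the incidence vectors $x$ of the cuts in $K_n$ [3,6]. We identify a point $x$ with the symmetric matrix $X$ that has unit diagonal and off-diagonal entries $X_{ij}=1-2x_{ij}$. Then $\mathrm{CUT}_n$ is the convex hull of the matrices $zz^T$ with $z\in\{\pm1\}^n$, and its barycentre is the identity $I$.

For $b\in\mathbb R^n$, put
$$\sigma(b)=\sum_i b_i,\qquad \gamma(b)=\min\{|z^Tb| : z\in\{\pm1\}^n\}.$$
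The number $\gamma(b)$ is the *gap* of $b$. It satisfies
$$\gamma(tb)=|t|\gamma(b),\qquad |\gamma(b)-\gamma(b')|\le\|b-b'\|_1. \tag{1}$$
Since $b^TXb=\sigma(b)^2-4\sum_{i<j}b_ib_jx_{ij}$, the classes that concern us can be written as follows, with $b\in\mathbb Z^n$.

- *Gap* inequalities [11]: $b^TXb\ge\gamma(b)^2$.
- *Psd* inequalities [10]: $b^TXb\ge0$. Together they say that $X$ is positive semidefinite (psd).
- *Rounded psd* inequalities [2,6,12]: $b^TXb\ge1$, where $\sigma(b)$ is odd.
- *Hypermetric* inequalities (see [6]): $b^TXb\ge1$, where $\sigma(b)=1$. Changing the signs of entries of $b$, known as *switching*, yields exactly the gap-1 inequalities.

The gap inequalities imply the rounded psd inequalities, which imply the psd inequalities (see [8]). For real $k\ge0$, let $\mathcal G(n,k)$ be the set of points that satisfy all gap inequalities with gap at most $k$. This set is convex and contains $\mathrm{CUT}_n$.

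The closest earlier results are those of [8]. Assuming $\mathcal{NP}\ne\mathrm{Co}\,\mathcal{NP}$, it is shown there that neither the rounded psd inequalities nor the gap inequalities with polynomially bounded coefficients generate all gap inequalities.

Deza and Dutour Sikirić [5] computed the *hypermetric polytope*, which is the set defined by the rounded psd inequalities, for $n\le8$. They raised the possibility of a facet that contains no cut, but found only switched hypermetric facets. Thus, for $n\le8$, the gap-1 inequalities imply the rounded psd and psd inequalities. Avis and Umemoto [2] studied relaxations obtained by bounding $\|b\|_1$ rather than the gap. More recently, Dey et al. [7] compared the strength of several ways of rounding psd inequalities.

We use three known results. The first is needed only for Corollary 2.

**Theorem 1** (Letchford & Sørensen [12]; see also [5,8]). *For each $n$, finitely many rounded psd inequalities imply all the others.*

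**Theorem 2** (Efron–Stein inequality; see [4, Corollary 3.2]). *If a function of $n$ independent random variables changes by at most 1 when any one variable is changed, then its variance is at most $n/4$.*

**Theorem 3** (Alon & Vũ [1], building on Håstad [9]). *The largest absolute value of an entry of $B^{-1}$, over all non-singular $r\times r$ matrices $B$ with entries in $\{0,1\}$, is $r^{(1/2+o(1))r}$.*

## 3. On what small gaps imply

To deduce an inequality with a large gap from inequalities with small gaps, we scale down its $b$-vector and apply randomized rounding, in the sense of Raghavan and Thompson [13]. The *random rounding* of $y\in\mathbb R^n$ is the integer vector $c$ with independent entries $c_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ and $\mathbb E\,c=y$. We need two lemmas.

**Lemma 1.** *Let $c$ be the random rounding of $y$, and let $X$ be symmetric with unit diagonal. Then:*

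1. $\mathbb E\,c^TXc\le y^TXy+n/4$;
2. $\gamma(c)\le\gamma(y)+n$ *always, and* $\mathbb E\,\gamma(c)\ge\gamma(y)-n/2$;
3. *the variance of $\gamma(c)$ is at most $n/4$, and its mean is continuous in $y$.*

**Proof.** Let $f_i$ be the fractional part of $y_i$. By independence, $\mathbb E\,c^TXc=y^TXy+\sum_if_i(1-f_i)$, which gives part 1. Part 2 follows from (1), since $|c_i-y_i|\le1$ and $\mathbb E|c_i-y_i|=2f_i(1-f_i)\le1/2$. The variance bound follows from (1) and Theorem 2. Finally, the mean is the piecewise multilinear interpolation of the values of $\gamma$ on $\mathbb Z^n$, so it is continuous. □

**Lemma 2.** *Let $k\ge2\sqrt n$, let $X\in\mathcal G(n,k)$ be psd, and let $b\in\mathbb R^n$ have $\gamma(b)>0$. There is a $t>0$ such that*
$$t\gamma(b)\le\frac{5k}8+\frac n2\qquad\text{and}\qquad t^2\,b^TXb\ge\frac{11k^2}{144}.$$
*If $b$ is integral and $\gamma(b)>k$, one can take $t<1$.*

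**Proof.** Let $c$ be the random rounding of $tb$. As a function of $t\ge0$, the mean of $\gamma(c)$ is continuous, vanishes at 0 and tends to infinity. Choose $t$ so that it equals $5k/8$. If $b$ is integral, the mean at $t=1$ is $\gamma(b)$, which gives the last assertion. Lemma 1(2) gives the first inequality.

For the second, define
$$h(w)=\frac{k^2}4-\frac{16}9\Big(w-\frac{5k}8\Big)^2 .$$
We have $w^2-h(w)=(5w-2k)^2/9\ge0$ for all $w$, and $h(w)\le0$ for $w\ge k$. Hence $c^TXc\ge h(\gamma(c))$ for every integer vector $c$. When $\gamma(c)\le k$ this follows from the gap inequality, and otherwise it holds because $X$ is psd. Taking expectations and using Lemma 1, we obtain
$$t^2\,b^TXb+\frac n4\ \ge\ \frac{k^2}4-\frac{16}9\cdot\frac n4 .$$
Since $n\le k^2/4$, this gives $t^2\,b^TXb\ge k^2/4-25k^2/144=11k^2/144$. □

These lemmas lead to the positive result.

**Theorem 4.** *Let $n\ge4$ and $k\ge2\sqrt n$. Every $X\in\mathcal G(n,k)$ is psd, satisfies all rounded psd inequalities, and satisfies*
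$$b^TXb\ \ge\ \Big(\frac{k}{k+7n}\Big)^2\gamma(b)^2\qquad(\forall b\in\mathbb R^n). \tag{2}$$

**Proof.** Assume for the moment that $X$ is psd. To prove (2), we may suppose that $\gamma(b)>0$. If $k\le4n$, Lemma 2 and the bound $12/\sqrt{11}<3.62$ give
$$\frac{\sqrt{b^TXb}}{\gamma(b)}\ \ge\ \frac{k}{3.62\,(5k/8+n/2)}\ \ge\ \frac k{k+7n}.$$

If $k>4n$, choose $t$ with $t\gamma(b)=k-n$, and let $c$ be the random rounding of $tb$. By Lemma 1, we always have $\gamma(c)\le k$, and $\mathbb E\,\gamma(c)\ge k-3n/2$. Therefore
$$t^2\,b^TXb\ \ge\ \mathbb E\big[\gamma(c)^2\big]-\frac n4\ \ge\ \Big(k-\frac{3n}2\Big)^2-\frac n4\ \ge\ (k-2n)^2 .$$
As $(k-2n)/(k-n)\ge k/(k+7n)$, inequality (2) holds in this case too.

Next, let $b$ be integral with $\sigma(b)$ odd, so that $\gamma(b)\ge1$. If $\gamma(b)\le k$, its gap inequality gives $b^TXb\ge1$. If $\gamma(b)>k$, Lemma 2 with $t<1$ gives $b^TXb\ge11k^2/144>1$, since $k\ge4$.

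It remains to show that every $X\in\mathcal G(n,k)$ is psd. Suppose that its least eigenvalue is $-\lambda<0$, with eigenvector $b$. The matrix $X'=(X+\lambda I)/(1+\lambda)$ is psd, lies in $\mathcal G(n,k)$, and has $b^TX'b=0$. Applying (2) to $X'$ shows that $z^Tb=0$ for some $z\in\{\pm1\}^n$. The gap-0 inequalities give $y^TXy\ge0$ for all rational $y$ orthogonal to $z$, and hence for all real $y$ orthogonal to $z$. This contradicts $b^TXb<0$. □

## 4. On what small gaps do not imply

We now show that neither the term $2\sqrt n$ nor, for polynomially bounded $k$, the term $7n$ in Theorem 4 can be reduced by more than a constant factor. One construction serves both purposes. We first find matrices that can violate a gap inequality only if its vector lies near a given line. We then choose the line so that the integer vectors near it are under control.

We start with the familiar greedy rule for choosing signs.

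**Lemma 3.** *Given $s\in\mathbb R$ and $y_1,\dots,y_r\ge0$, there are signs such that*
$$|s\pm y_1\pm\dots\pm y_r|\le\max\Big\{|s|-\sum_i y_i,\ \max_i y_i\Big\}.$$

**Proof.** Give each term in turn the sign opposite to that of the current sum. If that sum has absolute value $v$, the next has absolute value $|v-y_i|\le\max\{v-y_i,\,y_i\}$. The claim follows by induction. □

Let $b\in\mathbb R^n$. We say that $c\in\mathbb Z^n$ is *aligned with $b$* if $\gamma(c)\ge1$ and $c=tb+e$ for some $t\in\mathbb R$ and $e\in\mathbb R^n$ with
$$\|e\|\le2\gamma(c)\qquad\text{and}\qquad |t|\,\|b\|_\infty\ge\gamma(c)/5. \tag{3}$$

**Lemma 4.** *Let $b\in\mathbb R^n$ satisfy $\gamma(b)=1$ and $\|b\|_\infty\le\|b\|/10$. There are symmetric matrices $X_0$ and $X_1$ with unit diagonal such that:*

1. *$X_0$ is psd, $X_0b=0$, and $b^TX_1b<0$;*
2. *if $X_0$ or $X_1$ violates the gap inequality of $c\in\mathbb Z^n$, then $c$ is aligned with $b$.*

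**Proof.** Put $u=b/\|b\|$ and $P=I-uu^T$, so that $u_i^2\le1/100$. Let $Q$ be the matrix with entries
$$Q_{ij}=P_{ij}^2=\delta_{ij}(1-2u_i^2)+u_i^2u_j^2 .$$
Every row of $I-Q$ has $\ell_1$-norm at most $3/100$. The system $Q\mu=(u_1^2,\dots,u_n^2)^T$ therefore has a solution with $\|\mu\|_\infty\le1/97$. Define
$$X_0=P+P\,\mathrm{Diag}(\mu)\,P .$$
Its $i$th diagonal entry is $1-u_i^2+(Q\mu)_i=1$, and its off-diagonal entries have absolute value at most $1/100+1/97$. Also, $X_0b=0$, and $e^TX_0e\ge0.98\|e\|^2$ whenever $e$ is orthogonal to $b$. Now put
$$X_1=(1+\varepsilon)X_0-\varepsilon I,\qquad \varepsilon=\frac1{10\,(4n\|b\|^2+1)} .$$
Part 1 is immediate.

For part 2, let $X\in\{X_0,X_1\}$, let $g=\gamma(c)$, and suppose that $c^TXc<g^2$. Write $c=tb+e$ with $e$ orthogonal to $b$. For either matrix,
$$c^TXc\ge0.98\|e\|^2-\varepsilon\|c\|^2 .$$
Suppose that $g\le0.9\|e\|$. By (1), $|t|\le g+\sqrt n\|e\|\le2\sqrt n\|e\|$, so $\varepsilon\|c\|^2\le0.1\|e\|^2$. This gives $c^TXc\ge0.88\|e\|^2\ge g^2$, a contradiction. Hence $g>0.9\|e\|$. In particular, $g\ge1$ and $\|e\|\le2g$.

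Order the coordinates so that $|c_1|\ge|c_2|\ge\cdots$, and put $S=\sum_{i\ge2}|c_i|$. If $g>|c_2|$, then Lemma 3 gives $g\le|c_1|-S$. The off-diagonal entries of $X$ have absolute value at most $1/3$, so in that case
$$c^TXc\ \ge\ c_1^2-\tfrac23|c_1|S-\tfrac13S^2\ \ge\ |c_1|\,(|c_1|-S)\ \ge\ g^2 ,$$
again a contradiction. Thus $|c_1|\ge|c_2|\ge g$. One of these two coordinates has $|e_i|\le\|e\|/\sqrt2$, and so
$$|t|\,\|b\|_\infty\ \ge\ g-\frac{\|e\|}{\sqrt2}\ \ge\ g\Big(1-\frac1{0.9\sqrt2}\Big)\ \ge\ \frac g5 .\qquad\square$$

The next lemma supplies the building block of $b$. It is a vector $a$ whose zero-sum signings are far from zero-sum on most other integer vectors.

**Lemma 5.** *For each $p\ge1$ there is a $\beta\in(0,1)$ such that the following holds for all large $n$. There exist $m\le(\log n)/16$, a vector $a\in\mathbb Z^m$ and a set $R\subseteq\mathbb Z$ such that:*

1. *$\sigma(a)=0$, and $A:=\|a\|_\infty$ satisfies $a_1=A$ and $n^p\le A\le m!$;*
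2. *$R$ is a union of at most $8^m$ residue classes modulo $A$;*
3. *for every $v\in\mathbb Z^m$ with $v_1\notin R$, some $z\in\{\pm1\}^m$ has $z^Ta=0$ and $|z^Tv|>\beta m$.*

**Proof.** By Theorem 3, there is a non-singular $r\times r$ zero-one matrix $B$, depending only on $p$, whose inverse has an entry $\kappa$ with $|\kappa|\ge2^{17pr}$. After permuting rows and columns, we may assume that $\kappa=(B^{-1})_{r1}$. Put $\beta=1/(4r+1)$. Let $\ell$ be the largest integer for which $m:=\ell r+2\le(\log n)/16$. For large $n$ we have $\ell r\ge(\log n)/17$.

We chain together $\ell$ copies of $B$. Split a vector $v\in\mathbb R^m$ into a scalar, denoted by $v^0_r$, vectors $v^1,\dots,v^\ell\in\mathbb R^r$, and one further scalar. Consider the system
$$Bv^i+(v^{i-1}_r,0,\dots,0)^T=0\quad(i=1,\dots,\ell),\qquad \sigma(v)=0. \tag{4}$$
Write it as $Hv=0$, where $H$ is an $(m-1)\times m$ zero-one matrix. Each value of $v_r^0$ extends to exactly one solution, and this solution has $v^i_r=-\kappa v_r^{i-1}$.

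Let $a$ be a non-zero integer solution whose entries have greatest common divisor 1. Then $|a_r^0|\ge1$, so $A\ge|\kappa|^\ell\ge n^p$. Cramer's rule gives $A\le m!$. We number the coordinates, and choose the sign of $a$, so that $a_1=A$.

Call $v\in\mathbb Z^m$ *rigid* if $|z^Tv|\le\beta m$ for all $z\in\{\pm1\}^m$ with $z^Ta=0$. We claim that every rigid $v$ has $\|Hv\|_1\le m$.

Taking $z$ to be the all-ones vector gives $|\sigma(v)|\le\beta m$. Divide the other equations in (4) into $2r$ groups, according to the row of $B$ used and the parity of $i$. Within a group, the equations have pairwise disjoint supports. Let $S$ be the union of some of the supports in one group. The entries of $a$ sum to zero on $S$, so the sign vector that is negative exactly on $S$ is orthogonal to $a$. Consequently,
$$\Big|\sigma(v)-2\sum_{i\in S}v_i\Big|\le\beta m,\qquad\text{and so}\qquad\Big|\sum_{i\in S}v_i\Big|\le\beta m .$$
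Apply this first to the equations of the group whose left-hand side is positive at $v$, and then to those where it is negative. The group contributes at most $2\beta m$ to $\|Hv\|_1$. In total, $\|Hv\|_1\le(4r+1)\beta m=m$, as claimed.

There are at most $2^{m-1}\binom{2m-1}{m-1}\le8^m$ vectors in $\mathbb Z^{m-1}$ with $\ell_1$-norm at most $m$. Two integer vectors with the same image under $H$ differ by an integer multiple of $a$, so their first entries agree modulo $A$. We can therefore take $R$ to be the union of the residue classes of the first entries of the rigid vectors. □

We now place many randomly scaled copies of $a$ side by side.

**Lemma 6.** *For each $p\ge1$ there is an $\alpha\in(0,1)$ such that the following holds for all large $n$. There exist $b\in\mathbb R^n$ and $Y\in\mathrm{CUT}_n$ with*
$$\gamma(b)=1,\qquad\|b\|_\infty\le\|b\|/10,\qquad b^TYb=1,$$
*such that every $c\in\mathbb Z^n$ that is aligned with $b$ and has $\gamma(c)\le n^p$ satisfies*
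$$\gamma(c)>\alpha\sqrt n\qquad\text{and}\qquad c^TYc\ge(\gamma(c)+2\alpha n)^2. \tag{5}$$

**Proof.** Take $\beta,m,a,A$ and $R$ from Lemma 5, and put
$$\alpha=\beta/20,\qquad L=\lfloor(n-1)/m\rfloor,\qquad W=2^{n+2}.$$
Partition $\{1,\dots,n\}$ into $L$ *blocks* of size $m$ and $n-mL\ge1$ singletons. We call both blocks and singletons *parts*. In this proof, a superscript $j$ denotes the restriction of a vector to block $j$.

Draw $\omega_1,\dots,\omega_L$ independently and uniformly from $[1,2]$, and set $b^j=W\omega_ja$. Let $b$ equal 1 on one singleton and 0 on any others. Then $\|b\|_\infty\le2WA$ and $\|b\|\ge\sqrt L\,WA$, so $\|b\|_\infty\le\|b\|/10$ for large $n$.

Let $Y$ be the average of $zz^T$ over all sign vectors $z$ that are constant on each part. Then $Y\in\mathrm{CUT}_n$, and
$$c^TYc=\sum_{\text{parts }S}\Big(\sum_{i\in S}c_i\Big)^2\qquad(\forall c\in\mathbb R^n). \tag{6}$$
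Since $\sigma(a)=0$, we have $b^TYb=1$.

*Step 1: the gap of $b$.* For a sign vector $z$, we have $z^Tb=\pm1+W\sum_j\omega_j\,a^Tz^j$. If all the integers $a^Tz^j$ vanish, as they do for the all-ones vector, then $|z^Tb|=1$. Otherwise, pick $j$ with $a^Tz^j\ne0$ and condition on all variables except $\omega_j$. Then $z^Tb$ is uniform on an interval of length at least $W$, so $|z^Tb|<1$ has probability at most $2/W$. By the union bound, $\gamma(b)=1$ with probability at least $1/2$.

*Step 2: avoiding $R$.* We show that the following holds with probability tending to 1.

> (∗) For every integer $g\in[1,n^p]$ and every real $s\in[g/10,\ 3\sqrt n\,gWA]$, at most $L/2$ of the numbers $s\omega_j$ are within distance $4g/\sqrt L$ of $R$.

For each $g$, place a grid of spacing $g/(2\sqrt L)$ on the range of $s$, starting at $g/10$. It has at most $7nWA$ points. Rounding $s$ down to the grid moves each $s\omega_j$ by at most $g/\sqrt L$. It is thus enough to prove (∗) for grid points, with the distance increased to $5g/\sqrt L$.

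Fix $g$ and a grid point $s$. The set of reals within $5g/\sqrt L$ of $R$ has period $A$, and its measure in each period is at most $10g\,8^m/\sqrt L$. The variable $s\omega_j$ is uniform on an interval of length $s$, which can be covered by at most $s/A+1$ periods. Since $g\le A$ and $g\le10s$, it falls in that set with probability at most
$$\frac{10g\,8^m}{\sqrt L}\Big(\frac1A+\frac1s\Big)\ \le\ q:=\frac{110\cdot8^m}{\sqrt L}.$$
For large $n$ we have $q<1$. By independence, the probability that this happens for more than $L/2$ indices is at most $2^Lq^{L/2}$.

The number of pairs $(g,s)$ is at most $7n^{p+1}2^{n+2}m!$. For large $n$ this is at most $4^{mL}$, because $mL\ge n-m$. So (∗) fails with probability at most
$$4^{mL}\,2^L\,q^{L/2}=\Big(\frac{440\cdot128^m}{\sqrt L}\Big)^{L/2}.$$
This tends to 0, since $128^m\le n^{7/16}$ and $L=\Omega(n/\log n)$. From now on, fix $\omega_1,\dots,\omega_L$ so that $\gamma(b)=1$ and (∗) holds.

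*Step 3: aligned vectors.* Let $c=tb+e$ be an integer vector satisfying (3), with $g=\gamma(c)\in[1,n^p]$. Replacing $c$ by $-c$ if necessary, assume that $t>0$. By (1), $t\le g+\sqrt n\|e\|\le3\sqrt n\,g$. By (3), $2tWA\ge g/5$. Thus (∗) applies to $s=tWA$.

As $\|e\|\le2g$, at most $L/4$ blocks have $\|e^j\|>4g/\sqrt L$. Hence there is a set $J$ of at least $L/4$ blocks for which
$$\|e^j\|\le4g/\sqrt L<\operatorname{dist}(s\omega_j,R).$$
For $j\in J$, the first entry of $c^j$ is $s\omega_j+e^j_1$, which is not in $R$. Lemma 5 gives a sign vector $z^j$ orthogonal to $a$ such that $y_j:=|(z^j)^Tc^j|>\beta m$. Orthogonality also gives
$$y_j=|(z^j)^Te^j|\le\|e^j\|_1\le4g\sqrt{m/L}.$$
For large $n$, it follows that
$$\max_{j\in J}y_j<g\qquad\text{and}\qquad\frac{\beta n}8\ \le\ \frac{\beta mL}4\ \le\ \sum_{j\in J}y_j\ \le\ \|e\|_1\ \le\ 2g\sqrt n. \tag{7}$$
In particular, $g\ge\beta\sqrt n/16>\alpha\sqrt n$.

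Finally, we construct a signing of $c$. By (6), the sum of $c$ over any part has absolute value at most $\sqrt{c^TYc}$. By Lemma 3 with initial value 0, we can give one sign to each part outside $J$ so that their signed total $T$ satisfies $|T|\le\sqrt{c^TYc}$. On each block $j\in J$, use $z^j$ or $-z^j$, as directed by Lemma 3 with initial value $T$. This shows that
$$g\le\max\Big\{|T|-\sum_{j\in J}y_j,\ \max_{j\in J}y_j\Big\}.$$
By (7), the second term is less than $g$. Therefore $\sqrt{c^TYc}\ge|T|\ge g+\beta n/8\ge g+2\alpha n$. □

The first inequality in (5) yields the lower bound for the first threshold.

**Theorem 5.** *There is an $\alpha>0$ such that, for all large $n$ and all $0\le k\le\alpha\sqrt n$:*

1. *$\mathcal G(n,k)$ contains a matrix that is not psd;*
2. *$\mathcal G(n,k)$ contains a psd matrix $X$ for which the infimum of $b^TXb/\gamma(b)^2$, over all $b\in\mathbb Z^n$ with $\gamma(b)>0$, is zero.*

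**Proof.** Take $\alpha$ and $b$ from Lemma 6 with $p=1$, and take $X_0$ and $X_1$ from Lemma 4. If either matrix violated a gap inequality with $\gamma(c)\le k$, then $c$ would be aligned with $b$, contradicting (5). So both lie in $\mathcal G(n,k)$.

The matrix $X_1$ proves part 1. For part 2, note that $b^TX_0b=0$ and $\gamma(b)=1$. The ratio in question is continuous at $b$ and invariant under scaling, so it suffices to approximate $b$ by rational vectors. □

Combining Theorems 4 and 5 gives the following.

**Corollary 1.** *The least $k$ for which the gap inequalities with gap at most $k$ imply all psd inequalities is $\Theta(\sqrt n)$. The same holds for the rounded psd inequalities. In particular, for large $n$, the gap-1 inequalities imply neither class.*

This failure can be seen on instances with non-negative weights. The set $\mathcal G(n,k)$ is invariant under switching. So, for $n$ and $k$ as in Theorem 5, it contains an $X$ with $b^TXb<0$ for some non-negative integer vector $b$. With edge weights $b_ib_j$, the upper bound obtained from $\mathcal G(n,k)$ exceeds $\sigma(b)^2/4$, while the semidefinite bound does not.

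The possibility raised in [5] also occurs in high dimensions.

**Corollary 2.** *For all large $n$, the hypermetric polytope has a facet that is disjoint from $\mathrm{CUT}_n$.*

**Proof.** The polytope is full-dimensional, since it contains $\mathrm{CUT}_n$. The matrix $X_1$ in the proof of Theorem 5 is not psd, so it lies outside the polytope. By Theorem 1, it violates a facet-defining rounded psd inequality $c^TXc\ge1$. It then also violates the gap inequality of $c$, so $\gamma(c)>\alpha\sqrt n>1$. Every $X\in\mathrm{CUT}_n$ therefore has $c^TXc\ge\gamma(c)^2>1$. □

The second inequality in (5) shows that (2) has the right form.

**Theorem 6.** *For each $p\ge1$ there is an $\alpha>0$ such that, for all large $n$ and all $1\le k\le n^p$, there exist a psd matrix $X\in\mathcal G(n,k)$ and a vector $b\in\mathbb Z^n$ with*
$$b^TXb<\Big(\frac k{k+\alpha n}\Big)^2\gamma(b)^2 .$$

**Proof.** Take $\alpha$, $b$ and $Y$ from Lemma 6, and $X_0$ from Lemma 4. Put
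$$\theta=\frac k{k+2\alpha n},\qquad X=\theta^2Y+(1-\theta^2)X_0 .$$
Then $X$ is psd and has unit diagonal.

Let $c\in\mathbb Z^n$ have $g=\gamma(c)\le k$. The matrix $Y$ satisfies the gap inequality of $c$, so if $X_0$ satisfies it, then so does $X$. Otherwise $c$ is aligned with $b$. Since $\theta\ge g/(g+2\alpha n)$, inequality (5) gives
$$c^TXc\ \ge\ \theta^2\,c^TYc\ \ge\ \theta^2(g+2\alpha n)^2\ \ge\ g^2 .$$
Hence $X\in\mathcal G(n,k)$.

On the other hand, $b^TXb=\theta^2\gamma(b)^2$ and $\theta<k/(k+\alpha n)$. The required strict inequality thus holds for the real vector $b$. It persists for nearby rational vectors, and so holds for an integer vector after scaling. □

**Corollary 3.** *For $n\ge4$ and $k\ge2\sqrt n$, let $\rho(n,k)$ be the largest $\rho$ such that $b^TXb\ge\rho\,\gamma(b)^2$ for all $X\in\mathcal G(n,k)$ and $b\in\mathbb Z^n$. For each fixed $p\ge1$, as $n\to\infty$,*
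$$\rho(n,k)=\Big(\frac k{k+\Theta(n)}\Big)^2\qquad\text{uniformly for }2\sqrt n\le k\le n^p .$$
*In particular, $\rho(n,k)=\Theta(k^2/n^2)$ for $2\sqrt n\le k\le n$. For each fixed $\rho_0\in(0,1)$, the least $k$ with $\rho(n,k)\ge\rho_0$ is $\Theta(n)$.*

**Proof.** The lower bound on $\rho(n,k)$ is Theorem 4, and the upper bound is Theorem 6. The last two assertions follow by taking $p=2$. □

When $k\ge2\sqrt n$, Theorem 4 shows that the matrix in Theorem 6 satisfies every rounded psd inequality. Moreover, $\gamma(c)\le\|c\|_1$. So, for fixed $p$ and large $n$, the rounded psd inequalities and the gap inequalities with $\|c\|_1\le n^p$ together fail to imply all gap inequalities. In particular, the complexity assumption behind Theorem 4 and Corollary 1 of [8] can be dropped.

We end with three open questions. First, does the threshold in Corollary 1, divided by $\sqrt n$, converge, and to what value? Second, what is the smallest $n$ for which the gap-1 inequalities fail to imply the psd inequalities? It is at least 9 by [5], whereas our construction is probabilistic and needs $n$ to be very large. Third, the constant in Theorem 6 depends on $p$. How does $\rho(n,k)$ behave when $k$ grows faster than every polynomial in $n$?
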